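\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\ttl}[1]{\textbf{\textit{(#1).}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Oscillations Without Valid Cycles\\ in Inhibitory Linear-Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pairwise unstable inhibitory linear-threshold network is known to lack stable equilibria for some small input exactly when it has a valid cycle, that is, a cycle of gain larger than one. We study how far this criterion can be strengthened. We show that (i) no positive bound on the cycle gains excludes oscillations: four-node networks with arbitrarily small gains can have stable limit cycles under small, nonuniform inputs. We then consider $N$-node networks with small positive inputs in which each node, when active alone, inhibits every other node by at least $\mu$ times the input of the latter. We prove that (ii) almost every trajectory converges to a single winner if $\mu\ge N+1$, with no symmetry assumption and no upper bound on the weights, while (iii) for $N\ge8$ and $1<\mu<(N-1)/4$ there are such networks in which a limit cycle attracts all but an arbitrarily small fraction of the state space. The inhibition needed to guarantee a winner is therefore linear in the network size. Finally, (iv) if the box of small inputs is dilated by any fixed rational factor larger than one, deciding whether it contains an input without stable equilibria is NP-hard, even for networks without valid cycles.
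\end{abstract}

\section{Introduction}

Mutual inhibition is credited with two different functions in the brain: it generates rhythms, and it selects one alternative among many. One would like to read from the synaptic weights which of the two a given circuit performs. The usual intuition is that a rhythm needs a loop of weak connections along which each population can displace the previous one, and that a circuit whose connections are all strong will select a winner. In this paper, we test this intuition for linear-threshold rate dynamics and determine, up to a constant factor, how strong the connections have to be.

\emph{Literature Review:}
Our starting point is the work of Nozari, Planas, and Cort\'es~\cite{NPC}, who use the lack of stable equilibria (LoSE) as a proxy for oscillations. For pairwise unstable inhibitory networks, they prove that some small input produces LoSE if and only if the network has a \emph{valid cycle}. The proxy has been adopted in subsequent work~\cite{MMC,MNC}, and related conditions for single cycles appear in~\cite{Zang}. That oscillations can coexist with stable equilibria has been observed numerically in~\cite[Appendix A]{NPC} and~\cite{MDIC}. Limit cycles have been established in~\cite{Bel} for cyclic networks in which each node can displace its predecessor. These works leave open what happens far from the valid-cycle regime.

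On the side of convergence, energy functions are available for symmetric weights~\cite{CG,HSS}. For asymmetric weights, Lyapunov diagonal stability has recently been shown to imply global exponential stability~\cite{RBBC}. That condition forces a unique equilibrium, so it does not apply to circuits with several possible winners. Single-winner equilibria correspond to the sinks of a graph associated with the network~\cite{CGM}. The closest convergence results we know of are those of Lienkaemper~\cite[Ch.~10]{Lien}, which cover combinatorial networks (with two weight values) on acyclic graphs, together with some special families of competitive networks. The uniform-input oscillators constructed below have a graph with no edges at all. Oscillations in winner-take-all circuits were found by Ermentrout~\cite{Erm}, but they rely on a slow interneuron, which our model does not have.

We use several classical ideas. Competitive flows preserve unordered sets~\cite{Hirsch,HS}, and the evolution of areas or densities can exclude oscillations or yield almost global convergence~\cite{LM,Rantzer}. The stability of a synchronized orbit can be split into tangential and transverse parts~\cite{PC}. Our hardness proof adapts the reduction for paths avoiding forbidden pairs~\cite{GMO}.

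\emph{Statement of Contributions:}
Our contributions are threefold. First, we show that the valid-cycle criterion has no quantitative analogue for oscillations that holds for all small inputs. For every $K>1$, we give a four-node network whose cycle gains are at most $1/K$ and which has a stable limit cycle under a small, nonuniform input (Theorem~\ref{thm:four}).

Second, and mainly, we consider small positive inputs for which every node is a stable winner with margin at least $\mu$. For $N\ge 8$ and $1<\mu<(N-1)/4$, we construct $N$-node networks that oscillate from all but an arbitrarily small fraction of initial states (Theorem~\ref{thm:ring}). We then prove that this is optimal up to a factor that tends to four: if $\mu\ge N+1$, almost every trajectory selects a winner (Theorem~\ref{thm:conv}). To our knowledge, neither a finite sufficient margin for arbitrary asymmetric weights nor a lower bound growing with $N$ was known. Our oscillating examples use some very large weights, and we do not try to optimize them.

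Third, we show that the restriction to small inputs cannot be relaxed. Dilating the input box by any rational factor larger than one invalidates the criterion and turns a polynomial-time question into an NP-hard one (Theorem~\ref{thm:np}).

\section{Problem Formulation}\label{sec:prob}

Consider\footnote{Inequalities between vectors are componentwise, $\one$ is the all-ones vector, and $e_i$ is the $i$th unit vector. We write $[y]^+=\max\{y,0\}$ and $[y]_0^m=\min\{[y]^+,m\}$, both componentwise, and $[0,m]=\prod_i[0,m_i]$. Volumes and null sets refer to Lebesgue measure.}
a fully inhibitory network with $N\ge2$ nodes, unit time constant, and synaptic matrix $W=-D$,
\begin{equation}\label{eq:x}
\dot x=-x+[u-Dx]_0^m,\qquad x(0)\in[0,m],
\end{equation}
where $D=(d_{ij})$ is nonnegative and $m>0$. The box $[0,m]$ is forward invariant. Let $y=u-Dx$ and $r_i=1+d_{ii}$. Node $i$ is \emph{inactive}, \emph{linear}, or \emph{saturated} if $y_i\le0$, $0<y_i<m_i$, or $y_i\ge m_i$, respectively. An input is \emph{small} if it belongs to
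\[
C=[0,r_1m_1)\times\dots\times[0,r_Nm_N).
\]
The network is \emph{pairwise unstable} if $d_{ij}d_{ji}>r_ir_j$ for all $i\ne j$. The \emph{gain} of a cycle $c=(i_1,\dots,i_\ell)$ of $\ell\ge2$ distinct nodes is
\[
\rho_c=\Big(\prod_{k=1}^{\ell}\frac{r_{i_k}}{d_{i_{k+1}i_k}}\Big)^{1/\ell},\qquad i_{\ell+1}=i_1 .
\]
This is the spectral radius denoted $\rho(\mathbf F_c)$ in~\cite{NPC}, and $c$ is \emph{valid} if $\rho_c>1$. Note that pairwise instability means that all cycles of length two have gain less than one. The criterion in~\cite[Cor.~3.11]{NPC} states that a pairwise unstable inhibitory network has LoSE for some $u\in C$ if and only if it has a valid cycle.

\begin{problem}
For pairwise unstable networks~\eqref{eq:x}, we ask:
\begin{enumerate}
\item Do sufficiently small cycle gains exclude stable oscillations for all small inputs?
\item For a given small input, how much inhibition guarantees that a winner is selected?
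\item Does the criterion, or another efficient test for LoSE, extend to inputs beyond $C$?
\end{enumerate}
\end{problem}

The second question requires a measure of inhibition relative to the input.

\begin{definition}\ttl{Winners and margin}
Let $u\in C$ be positive. The $j$th \emph{winner} is the state $(u_j/r_j)e_j$. The \emph{margin} is
\[
\mu(D,u)=\min_{i\ne j}\frac{d_{ij}u_j}{r_ju_i}.
\]
\end{definition}

If the margin exceeds one, all $N$ winners are exponentially stable equilibria. Multiplying around a cycle gives $\rho_c\le1/\mu(D,u)$, so the network is then pairwise unstable and has no valid cycle. For $u=\one$ and no self-inhibition, the margin is simply the smallest off-diagonal weight.

By a \emph{stable limit cycle} we mean a nonconstant, exponentially orbitally stable periodic orbit. Our oscillating examples have $0<u<m$, so no node ever saturates and
\begin{equation}\label{eq:y}
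\dot y=-y+u-D[y]^+,
\end{equation}
while $x$ is the output of the stable filter $\dot x=-x+[y]^+$. It suffices to construct a stable limit cycle $y^*$ of~\eqref{eq:y} on $\R^N$. Indeed, let $x^*\ge0$ be the periodic response of the filter to $y^*$. The difference $y^*-(u-Dx^*)$ is periodic and decays like $e^{-t}$, so it vanishes. Hence $x^*$ is a stable limit cycle of~\eqref{eq:x} in $[0,u]$. It attracts every $x(0)\in[0,m]$ for which $u-Dx(0)$ is in the basin of $y^*$.

We will need to linearize these nonsmooth flows. Call a trajectory \emph{regular} if the set of times that it spends on the switching hyperplanes is null. Let $\chi_i(t)$ equal $1$ if node $i$ is linear and $0$ otherwise, and let $\Sigma(t)=\operatorname{diag}(\chi_i(t))$.

\begin{lemma}\label{lem:lin}\ttl{Linearization}
Let $\phi_t$ be the flow of~\eqref{eq:x} on $\R^N$. If the trajectory of $x_0$ is regular, then $\phi_t$ is differentiable at $x_0$ for all $t\ge0$, and its derivative solves
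\[
\dot Z=(-I-\Sigma D)Z,\qquad Z(0)=I .
\]
The same holds for~\eqref{eq:y}, with the matrix $-I-D\Sigma$. If $D$ has no zero row, almost every $x_0$ has a regular trajectory.
\end{lemma}

\begin{proof}
The difference $\Delta=\phi_t(x_0+h)-\phi_t(x_0)$ solves $\dot\Delta=(-I-\Sigma_hD)\Delta$, where $\Sigma_h(t)$ is a diagonal matrix of secant slopes in $[0,1]$. By regularity, $\Sigma_h(t)\to\Sigma(t)$ for almost every $t$ as $h\to0$. Dominated convergence and Gronwall's inequality give $\Delta=Zh+o(|h|)$. The argument for~\eqref{eq:y} is identical. Finally, each $\phi_t$ is bi-Lipschitz, so preimages of hyperplanes are null, and the last claim follows from Fubini's theorem.
\end{proof}

In particular, the return map of a regular periodic orbit is differentiable at its fixed point. The orbit is thus a stable limit cycle if its nontrivial Floquet multipliers lie in the open unit disk.

\section{Oscillations in Networks Without Valid Cycles}

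Our constructions have two stages. We first build an oscillator that does have a valid cycle, thanks to strong self-inhibition. We then replace the self-inhibition by mutual inhibition between two copies of a node. This removes the valid cycle and keeps the oscillation.

\subsection{Relay Networks and Twin Nodes}

Fix $M\ge3$ and take indices modulo $M$. Fix also $u_i>0$, $r_i\ge1$, and $b_i>0$ such that, with $\bar x_i=u_i/r_i$,
\begin{equation}\label{eq:g}
g_i:=u_{i+1}-b_i\bar x_i>0\qquad\text{for all } i .
\end{equation}
The \emph{relay network} with parameters $\Lambda_1,\dots,\Lambda_M$ has weights
\[
d_{ii}=r_i-1,\qquad d_{i+1,i}=b_i,\qquad d_{ji}=\Lambda_i\quad(j\ne i,i+1).
\]

\begin{proposition}\label{prop:relay}\ttl{Limit cycles in relay networks}
If $\min_i\Lambda_i$ is large enough, the dynamics~\eqref{eq:y} of the relay network has a stable limit cycle with the following properties.
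\begin{enumerate}
\item It meets the hyperplanes $y_i=0$ only transversally, and its nontrivial multipliers lie in the open unit disk.
\item Its period is $T=\sum_i\log\Lambda_i+O(1)$, and $y_i$ is positive for a time $T_i=\log\Lambda_{i-1}+O(1)$ in each period. The error terms are bounded uniformly in the $\Lambda_i$.
\item Its basin of attraction contains a point $y^0<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\eta>0$ with $\eta\le\bar x_i/2$ and $b_i\eta\le g_i/2$ for all $i$. On the hyperplane $y_{i+1}=0$, use the coordinates $\zeta_i=y_i$ and $\zeta_j=y_j/\Lambda_i$ for $j\ne i,i+1$, and define the cube
\[
S_i=\big\{\,y_{i+1}=0,\ \ |\zeta_i-\bar x_i|\le\eta,\ \ |\zeta_j+\bar x_i|\le\eta\ \text{ for } j\ne i,i+1\,\big\}.
\]
We show that the flow maps $S_1$ into $S_2$ by a strong contraction. The other indices are treated in the same way. Asymptotic notation refers to $\min_i\Lambda_i\to\infty$ and is uniform on $S_1$. We write $O^1$ and $o^1$ for estimates that hold both for a function of $\zeta$ and for its gradient.

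\emph{Step 1: node 2 silences node 1.}
While only $y_1$ and $y_2$ are positive, put $\sigma=\Lambda_2^{-1/2}$, $t=\sigma s$, and $y_2=\sigma v$. Then
\[
\frac{dy_1}{ds}=-v+\sigma(u_1-r_1y_1),\qquad
\frac{dv}{ds}=u_2-b_1y_1-\sigma r_2v,\qquad (y_1,v)(0)=(\zeta_1,0).
\]
For $\sigma=0$, the variable $y_1$ decreases and $dv/ds\ge g_1/2$. Hence $y_1$ reaches zero transversally at a bounded value of $s$, where $v$ is bounded away from zero. By smooth dependence on $(\zeta_1,\sigma)$, for small $\sigma$ we still have $dv/ds>0$, and $y_1$ first reaches zero, transversally, at a time $t_A=O^1(\sigma)$. Moreover,
\[
y_2(t_A)=O^1(\sigma),\qquad \Lambda_2\,y_2(t_A)\to\infty .
\]
For $j\ge3$, the bound $\dot y_j\le u_j-y_j$ shows that $y_j$ stays negative on $[0,t_A]$. The integrals of $e^{t-t_A}y_1$ and $e^{t-t_A}y_2$ over this interval are $O^1(\sigma)$ and $O^1(\sigma^2)$, respectively. Since $d_{j1}=\Lambda_1$ and $d_{j2}\le\sigma^{-2}$, variation of constants gives
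\[
y_j(t_A)=\Lambda_1\big(\zeta_j+o^1(1)\big),\qquad j\ge3 .
\]

\emph{Step 2: node 2 is active alone.}
Restart time at $t_A$. While only $y_2$ is positive,
\begin{equation}\label{eq:dwell}
\begin{aligned}
y_2(t)&=\bar x_2-(\bar x_2-y_2(0))e^{-r_2t},\\
y_j(t)&=u_j+(y_j(0)-u_j)e^{-t}-d_{j2}h(t)\quad(j\ne2),\qquad h(t)=\int_0^te^{s-t}y_2(s)\,ds .
\end{aligned}
\end{equation}
Here $y_2$ increases towards $\bar x_2$ and $0\le h\le\bar x_2$. Since $r_2\ge1$, each of $\bar x_2-h$, $\dot h$, and $\partial_\zeta h$ is $O((1+t)e^{-t})$.

For $j\ne2,3$, we have $\Lambda_2y_2>u_j$, so $y_j(t)<0$ for $t>0$. On the other hand, $\dot y_3\ge-y_3+g_2$. The phase therefore ends when $y_3$ reaches zero, at a time $t_B$ with $\dot y_3(t_B)\ge g_2$. By~\eqref{eq:dwell},
\[
(u_3-y_3(0))e^{-t_B}=u_3-b_2h(t_B)\in[g_2,u_3],
\]
so $t_B=\log\Lambda_1+O(1)$. At $t=t_B$, the partial derivative $\partial_\zeta y_3$ is $O(\Lambda_1e^{-t_B})+o(1)=O(1)$. The implicit function theorem then gives $\nabla t_B=O(1)$. It follows that $y_j(0)e^{-t_B}=O^1(1)$ for all $j$ and that $h(t_B)=\bar x_2+o^1(1)$. Substituting in~\eqref{eq:dwell},
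\[
y_2(t_B)=\bar x_2+o^1(1),\qquad y_j(t_B)/\Lambda_2=-\bar x_2+o^1(1)\quad(j\ne2,3).
\]
Thus $S_1$ is mapped into the relative interior of $S_2$, with derivative $o(1)$.

\emph{Step 3: the periodic orbit.}
The composition of the $M$ maps is a contraction of $S_1$ into its relative interior. Its fixed point gives a periodic orbit that attracts all the cubes $S_i$, and (i) and (ii) follow from Steps 1 and 2.

For (iii), start from $y_2=0$ and $y_j=-\Lambda_1$ for $j\ne2$. Formula~\eqref{eq:dwell} applies again. For $j\ne2,3$, it gives $y_j\le u_j-\Lambda_1e^{-t}-\Lambda_2h(t)<0$, because $\max\{e^{-t},h(t)\}$ is bounded away from zero. As in Step 2, the trajectory reaches $S_2$. Since $\dot y_2(0)=u_2>0$, flowing backward for a short time yields the point $y^0<0$.
\end{proof}

To \emph{split} node $i$ is to replace it with two \emph{twins} $i'$ and $i''$. Each twin has input $u_i$, has no self-inhibition, and inhibits the other twin with weight $d_{ii}$. For every other node $j$, each twin receives weight $d_{ij}$ from $j$ and sends weight $d_{ji}/2$ to $j$. Several nodes are split one after another.

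\begin{proposition}\label{prop:twin}\ttl{Splitting rarely active nodes}
In the setting of Proposition~\ref{prop:relay}, split any set of nodes, each of which satisfies
\begin{equation}\label{eq:duty}
d_{ii}T_i<T .
\end{equation}
Then the resulting network has a stable limit cycle with properties (i) and (iii).
\end{proposition}

\begin{proof}
The subspace on which all pairs of twins agree is invariant, and the dynamics on it is that of the relay network. It therefore contains a copy of the limit cycle and of the trajectory of $y^0$. Each difference $\delta_i=y_{i'}-y_{i''}$ satisfies
\[
\dot\delta_i=-\delta_i+d_{ii}\big([y_{i'}]^+-[y_{i''}]^+\big),
\]
whose linearization along the orbit is $\dot\delta_i=(-1+d_{ii}\chi_i)\delta_i$. The multipliers are thus those of the relay network together with the numbers $\exp(d_{ii}T_i-T)<1$. Lemma~\ref{lem:lin} completes the proof.
\end{proof}

Condition~\eqref{eq:duty} has a simple meaning. Two twins drift apart at rate $d_{ii}-1$ while they are active, and the leak brings them together at rate one while they are silent. If they rest long enough, their competition never gets under way.

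\subsection{Four-Node Networks}

Our first application answers Problem 1(i) in the negative.

\begin{theorem}\label{thm:four}\ttl{Oscillations with arbitrarily small cycle gains}
Let $K>1$, $q=8K^3$, and
\[
D=\begin{bmatrix}0&\Lambda&K&K\\ K&0&\Lambda&\Lambda\\ \Lambda^{q}&K&0&q\\ \Lambda^{q}&K&q&0\end{bmatrix},
\qquad u=\begin{bmatrix}1\\2K\\4K^2\\4K^2\end{bmatrix},\qquad m>u .
\]
Then $u\in C$ and, for all sufficiently large $\Lambda$, every cycle has gain at most $1/K$ and~\eqref{eq:x} has a stable limit cycle.
\end{theorem}

\begin{proof}
The diagonal of $D$ is zero, so $u\in C$. For $\Lambda\ge K$, all other entries are at least $K$, which bounds the gains. The network is obtained by splitting node 3 of the relay network with $M=3$ and
\[
(u_i)=(1,2K,4K^2),\quad (r_i)=(1,1,1+q),\quad (b_i)=(K,K,2K),\quad (\Lambda_i)=(\Lambda^q,\Lambda,2\Lambda).
\]
Condition~\eqref{eq:g} holds, with $g_1=K$, $g_2=2K^2$, and $g_3=1/(1+q)$. By Proposition~\ref{prop:relay}, $T=(q+2)\log\Lambda+O(1)$ and $T_3=\log\Lambda+O(1)$. Hence $qT_3<T$ for large $\Lambda$, and Proposition~\ref{prop:twin} applies.
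\end{proof}

The symmetry between the twins need not be exact. Since all crossings are transversal, the derivative of the return map depends continuously on the state and on the parameters. The limit cycle therefore survives small perturbations of $D$ and $u$.

\subsection{Networks with Uniform Inputs}

The input in Theorem~\ref{thm:four} is so uneven that the first two nodes are not stable winners. We now give all nodes the same input. Every node is then a stable winner, with a margin proportional to $N$, and yet a winner is rarely selected.

\begin{theorem}\label{thm:ring}\ttl{Prevalent oscillations with margin of order $N$}
Let $N\ge8$, $1<\mu<(N-1)/4$, $\varepsilon>0$, $u=\one$, and $m>\one$. There is an $N$-node network with $d_{ii}=0$ and $d_{ij}\ge\mu$ for all $i\ne j$ such that~\eqref{eq:x} has a stable limit cycle whose basin contains at least a fraction $1-\varepsilon$ of the volume of $[0,m]$.
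\end{theorem}

\begin{proof}
We first build the limit cycle and then add two or three nodes that enlarge its basin.

\emph{Step 1: a ring of twins.}
Let $M=\lfloor N/2\rfloor-1\ge3$. Then $2\mu-1<M$, and we choose $d\in(2\mu-1,M)$. Consider the relay network with $u_i=1$, $r_i=1+d$, $b_i=2\mu$, and $\Lambda_i=\Lambda$. Condition~\eqref{eq:g} holds because $2\mu<1+d$. Condition~\eqref{eq:duty} holds at every node for large $\Lambda$, because $T_i/T\to1/M$ and $d<M$.

Splitting all nodes gives a \emph{core} network with $2M$ nodes and matrix $D_0$. Its off-diagonal weights are $\mu$, $d$, and $\Lambda/2$, all at least $\mu$. By Proposition~\ref{prop:twin}, its dynamics~\eqref{eq:y} has a stable limit cycle whose basin, an open set, contains a point $y^0<0$.

\emph{Step 2: steering the core to the cycle.}
Add $N-2M\in\{2,3\}$ auxiliary nodes with states $z_a$, and keep $x$ for the state of the core. Each auxiliary node inhibits core node $i$ with weight $L(1-y_i^0)$ and is inhibited by every other node with weight $\Gamma$. The constants $L,\Gamma\ge\mu$ are chosen below, in this order. Fix $\delta>0$ so that the set $Q$ of states in $[0,m]$ with all $z_a\ge\delta$ has relative volume at least $1-\varepsilon$.

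Take an initial state in $Q$, and consider first the modified system in which $z(t)=z(0)e^{-t}$ is imposed. It does not involve $\Gamma$. With $s_0=\sum_az_a(0)\ge\delta$, the total input to the core is
\[
y=\one-D_0x-Ls_0e^{-t}(\one-y^0).
\]
Differentiation shows that $y$ obeys equation~\eqref{eq:y} of the core alone. As long as $y\le0$,
\[
y(t)=\one-e^{-t}\big(D_0x(0)+Ls_0(\one-y^0)\big).
\]
Let $L\ge1/\delta$. This expression increases with $t$, and at $t=\log(Ls_0)$ it equals $y^0-D_0x(0)/(Ls_0)<0$. It is therefore valid up to that time. For $L$ large enough, the point reached lies in the basin of the limit cycle for every initial state in $Q$.

\emph{Step 3: the auxiliary nodes stay inactive.}
In the modified system, $S=\sum_ix_i$ satisfies
\[
\dot S\ge-S+y_1\ge1-cS-ce^{-t}
\]
for a constant $c$ that depends neither on $\Gamma$ nor on the initial state. Hence there is $c'>0$ such that $\delta e^{-t}+S(t)\ge c'$ for all $t\ge0$ and all initial states in $Q$. Take $\Gamma>1/c'$. As there are at least two auxiliary nodes, the total input to each of them is at most $1-\Gamma(\delta e^{-t}+S)\le1-\Gamma c'<0$. The trajectories of the modified system from $Q$ are thus trajectories of~\eqref{eq:x}, and they converge to the core cycle with $z=0$.

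Finally, $S\ge c'$ on this cycle. Near it, the auxiliary nodes are inactive, so $z$ decays exponentially and $y$ obeys the core equation. The cycle is therefore stable in the full network.
\end{proof}

\section{Convergence in Networks with Large Margins}

We next show that no construction can improve the margin in Theorem~\ref{thm:ring} by more than a constant factor. Let $u\in C$ be positive, with margin at least $\mu>1$. Replacing $x_i$, $m_i$, and $d_{ij}$ by $x_i/u_i$, $m_i/u_i$, and $d_{ij}u_j/u_i$, we may assume that
\begin{equation}\label{eq:norm}
u=\one,\qquad r_im_i>1,\qquad d_{ij}\ge\mu r_j\quad(i\ne j).
\end{equation}
Writing $f=[y]_0^m$, we have $\dot y=-y+\one-Df$. We start by showing that a trajectory can avoid the winners only by keeping all nodes at a low level.

\begin{lemma}\label{lem:low}\ttl{Undecided trajectories}
Assume~\eqref{eq:norm} with $\mu>1$. If a trajectory does not converge to a winner, then for all large $t$,
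\[
\max_iy_i(t)>0\qquad\text{and}\qquad y_i(t)\le\theta_i:=\frac1{\mu r_i}\quad\text{for all } i .
\]
\end{lemma}

\begin{proof}
On the orthant $\{y\le0\}$ we have $\dot y\ge\one$. Every trajectory therefore leaves this orthant in finite time and cannot enter it from outside. This gives the first claim.

Note that $\theta_i<m_i$. While $y_i>\theta_i$, every $j\ne i$ satisfies
\begin{equation}\label{eq:decay}
\dot y_j\le-y_j+1-d_{ji}\theta_i\le-y_j ,
\end{equation}
so $f_j$ is nonincreasing. Suppose that $y_i$ passes from a value at most $\theta_i$ to a value above $\theta_i$. Then at some time $y_i>\theta_i$ and $w:=\dot y_i>0$. The function $w=1-y_i-\sum_jd_{ij}f_j$ is Lipschitz in $t$. As long as $y_i>\theta_i$ and $w>0$, we have $\dot f_i\le w$ and $\dot f_j\le0$ for $j\ne i$, and so $\dot w\ge-r_iw$ almost everywhere. Both inequalities therefore persist forever.

Consequently, for each $i$, either $y_i\le\theta_i$ for all large $t$ or $y_i>\theta_i$ for all large $t$. In the second case, \eqref{eq:decay} gives $f_j\to0$, and so $x_j\to0$, for all $j\ne i$. Then $\dot x_i=-x_i+[1-d_{ii}x_i]_0^{m_i}+o(1)$. The limiting right-hand side has slope at most $-1$ and vanishes at $1/r_i$. Hence $x\to e_i/r_i$, which is excluded.
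\end{proof}

\begin{theorem}\label{thm:conv}\ttl{A margin of $N+1$ guarantees a winner}
Consider an inhibitory network~\eqref{eq:x} with a positive input $u\in C$. If $\mu(D,u)\ge N+1$, then the trajectory of almost every $x(0)\in[0,m]$ converges to one of the $N$ winners.
\end{theorem}

\begin{proof}
Assume~\eqref{eq:norm} with $\mu=N+1$. We follow the area element of a family of parallel hyperplanes under the flow. We first show that its integral stays bounded, and then that it grows exponentially along undecided trajectories.

Along a regular trajectory, let $J=-I-\Sigma D$ and let $Z$ be as in Lemma~\ref{lem:lin}. Put $p^0=D^\top\one>0$ and
\[
p(t)=\det Z(t)\;Z(t)^{-\top}p^0 .
\]
Then $\dot p=(\operatorname{tr}J)p-J^\top p=(\operatorname{tr}J+1)p+D^\top\Sigma p$. Therefore $p=D^\top n$, where $n$ solves $\dot n=(\operatorname{tr}J+1)n+\Sigma D^\top n$ with $n(0)=\one$. In components,
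\begin{equation}\label{eq:n}
\dot n_j=-\Big(N-1+\sum_{k\ne j}\chi_kd_{kk}\Big)n_j+\chi_j\sum_{i\ne j}d_{ij}n_i .
\end{equation}
The off-diagonal coefficients are nonnegative, so $n(t)>0$. Every row sum of $D$ is at least one, so $\sum_kp_k\ge\sum_in_i$.

\emph{Step 1: the integral of $n$ is bounded.}
The $i$th component of the vector field is nonincreasing in $x_j$ for $j\ne i$. By Kamke's comparison theorem~\cite{HS}, the backward flow preserves order: for $t\ge0$, $\phi_t(x)\le\phi_t(x')$ implies $x\le x'$.

Fix $k$ and $t\ge0$, and let $G(x)$ be the vector $\phi_t(x)$ with its $k$th entry replaced by $p^0\cdot x$. The Lipschitz map $G$ is injective. Indeed, if $G(x)=G(x')$, then $\phi_t(x)$ and $\phi_t(x')$ differ in at most one entry, so they are ordered. Then $x$ and $x'$ are ordered, and $p^0\cdot x=p^0\cdot x'$ forces $x=x'$.

By Cramer's rule, the Jacobian determinant of $G$ equals $p_k(t)$ almost everywhere. By the area formula~\cite{EG}, the integral of $p_k(t)$ over all initial states in $[0,m]$ is the volume of $G([0,m])$. This volume is at most $(p^0\cdot m)\prod_{i\ne k}m_i$, for every $t$. Summing over $k$ and applying Fatou's lemma, we conclude that
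\begin{equation}\label{eq:fatou}
\liminf_{t\to\infty}\sum_in_i(t)<\infty\qquad\text{for almost every }x(0)\in[0,m].
\end{equation}

\emph{Step 2: $n$ diverges along undecided trajectories.}
Consider a regular trajectory that does not converge to a winner, at times so large that the conclusion of Lemma~\ref{lem:low} holds. No node is saturated and at least one is linear. Define
\[
V=\sum_in_i\gamma_i,\qquad \gamma_i=a+[y_i]^+,\qquad a=\frac1{\mu(\mu-1)} .
\]
Note that $a\le\gamma_i\le a+1/\mu=a\mu=1/(\mu-1)$. By~\eqref{eq:n}, for almost every $t$,
\[
\dot V+(N-1)V=\sum_in_iB_i ,
\]
where
\[
B_i=\sum_{j\ne i}\chi_j\big(d_{ij}\gamma_j-d_{jj}\gamma_i\big)+\chi_i\Big(1-r_iy_i-\sum_{j\ne i}d_{ij}[y_j]^+\Big).
\]
Since $\chi_j\gamma_j=a\chi_j+[y_j]^+$, the first sum compensates the terms $-\chi_id_{ij}[y_j]^+$, however large the weights are. Moreover, $ad_{ij}-d_{jj}\gamma_i\ge a\mu(r_j-d_{jj})=a\mu$. Therefore,
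\[
B_i\ge a\mu\sum_{j\ne i}\chi_j+\chi_i(1-r_iy_i).
\]
We distinguish two cases.
\begin{itemize}
\item If $\chi_i=0$, then $\gamma_i=a$ and some other node is linear, so $B_i\ge\mu\gamma_i$.
\item If $\chi_i=1$, then $B_i\ge1-1/\mu\ge\gamma_i(\mu-1)^2/\mu$.
\end{itemize}
In both cases $B_i\ge(\mu-2+1/\mu)\gamma_i$. As $\mu=N+1$, we obtain $\dot V\ge V/\mu$. Thus $V\to\infty$ and, since the $\gamma_i$ are bounded, $\sum_in_i\to\infty$. By~\eqref{eq:fatou} and Lemma~\ref{lem:lin}, the initial states whose trajectories do not converge to a winner form a null set.
\end{proof}

The proof shows where the network size enters. Competition expands the area element at a rate of at least about $\mu$, while the leak contracts it at rate one in each of its $N-1$ directions. The ring of twins exploits exactly this contraction, by keeping nearly all of its nodes at rest. Combining Theorems~\ref{thm:ring} and~\ref{thm:conv} answers Problem 1(ii).

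\begin{corollary}\ttl{The critical margin is linear in $N$}
Let $\mu_N$ be the infimum of all $\mu>1$ such that, in every $N$-node inhibitory network with a positive small input and margin at least $\mu$, almost every trajectory converges to a winner. For $N\ge8$,
\[
\frac{N-1}{4}\le\mu_N\le N+1 .
\]
\end{corollary}

\section{Lack of Stable Equilibria Beyond Small Inputs}

We finally return to LoSE itself. For a pairwise unstable network, whether some $u\in C$ produces LoSE can be decided in polynomial time, since a valid cycle is a negative cycle for the edge lengths $\log(d_{ji}/r_i)$. The next result shows that the box $C$ is sharp, both for the criterion and for its tractability. The proof is valid whether an equilibrium is called stable when it is Lyapunov stable relative to $[0,m]$ or, as in~\cite{NPC}, when it lies in a switching region with a Hurwitz matrix.

\begin{theorem}\label{thm:np}\ttl{Hardness for any dilation of the input box}
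Fix a rational $\kappa>1$. Deciding whether some $u\in\kappa C$ produces LoSE is NP-hard, even for networks with $m=\one$, $d_{ii}=0$, and off-diagonal weights taking three fixed values larger than one. All such networks are pairwise unstable and have no valid cycle.
\end{theorem}

\begin{proof}
Here $\kappa C=[0,\kappa)^N$. Define
\[
\epsilon=\frac{\kappa-1}{2\kappa},\qquad \beta=\kappa-\epsilon,\qquad \alpha=\beta+\frac{\epsilon}{\beta},\qquad \Gamma=\frac{2\kappa}{\kappa-\alpha}.
\]
Then $\epsilon<1/2$ and $1<\beta<\alpha<\kappa<\Gamma$. Also,
\begin{equation}\label{eq:beta}
\beta(1-\epsilon)\ge\kappa-(\kappa+1)\epsilon=\frac{\kappa^2+1}{2\kappa}>1 .
\end{equation}
Take a 3-CNF formula with at least two clauses, and order the clauses cyclically. Create one node for each occurrence of a literal and one connector node for each clause. Draw arcs from the connector of each clause to its literals, and from these literals to the connector of the next clause. Two literal nodes \emph{conflict} if they are complementary. Every directed cycle selects one literal from each clause, so the formula is satisfiable if and only if some directed cycle is free of conflicts.

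Set $d_{ji}=\alpha$ for each arc $i\to j$, set $d_{ij}=d_{ji}=\beta$ for each conflict, and set all other off-diagonal weights to $\Gamma$. We show that some $u\in\kappa C$ produces LoSE if and only if a conflict-free cycle exists.

\emph{Step 1: LoSE yields a conflict-free cycle.}
We use two kinds of stable equilibria.
\begin{enumerate}
\item[(a)] If $u_i>1$ and $u_k\le d_{ki}$ for all $k\ne i$, then $e_i$ is stable. Indeed, near $e_i$ the quantity $1-x_i$ decays like $e^{-t}$, and $y_k\le d_{ki}(1-x_i)$.
\item[(b)] Let $i$ and $j$ conflict, with $u_i,u_j>\beta$, and consider $x=e_i+(u_j-\beta)e_j$. Then $y_j=x_j\in(0,\epsilon)$, and $y_i>1$ by~\eqref{eq:beta}. If $y_k<0$ for all $k\ne i,j$, then $x$ is an equilibrium with one linear node and all eigenvalues equal to $-1$.
\end{enumerate}
Suppose that $u\in\kappa C$ produces LoSE, and let $u_i$ be its largest entry. If $u_i=0$, the origin is stable. If $0<u_i\le1$, then $u_ie_i$ is stable, since all other nodes have negative total input there. If $1<u_i\le\beta$, then (a) applies. Hence $u_i>\beta$.

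We claim that every node $i$ with $u_i>\beta$ has an out-neighbor $k$ with $u_k>\alpha$. Suppose not. Since (a) must fail, some node $j$ in conflict with $i$ has $u_j>\beta$. Choose such a $j$ with $u_j$ largest, and let $x$ be as in (b). Every $k\ne i,j$ satisfies $u_k-d_{ki}\le x_j$, so $y_k\le(1-\beta)x_j<0$. Then $x$ is stable, a contradiction.

Following out-neighbors, we obtain a directed cycle on which all inputs exceed $\alpha$. If two of its nodes $i,j$ were in conflict, the state in (b) would have $y_k<\kappa-\beta-\beta(\alpha-\beta)=0$ for all $k\ne i,j$, and would be stable. The cycle is therefore conflict-free.

\emph{Step 2: a conflict-free cycle yields LoSE.}
Let $u_i=0$ off the cycle and $u_i\in((\alpha+\kappa)/2,\kappa)$ on it. Any equilibrium $x$ is nonzero and vanishes off the cycle. Suppose that $x_i=1$, and let $j$ be the successor of $i$ on the cycle. All other nodes of the cycle receive weight $\Gamma>\kappa$ from $i$ and vanish. Thus $x_j=u_j-\alpha>(\kappa-\alpha)/2$ and $y_i=u_i-\Gamma x_j<0$, a contradiction. So no node is saturated. Since a node that is active alone would saturate, the support $P$ of $x$ has at least two nodes.

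Choose the inputs on the cycle outside a finite union of hyperplanes, so that for every subset $P$ of the cycle the following holds. Either the system $(I+D_{PP})x_P=u_P$ has no solution, or its solution is unique and gives $y_k\ne0$ at the remaining nodes of the cycle. Off the cycle, $y_k<0$. Every equilibrium then lies in the interior of a switching region.

Its eigenvalues include the roots of $\det(\lambda I+I+D_{PP})$. As in~\cite[Thm.~3.8]{NPC}, the coefficient of $\lambda^{|P|-2}$ in this polynomial is the sum of $1-d_{ij}d_{ji}$ over the pairs in $P$, which is negative. A real monic polynomial with a negative coefficient has a root with positive real part. Hence every equilibrium is unstable.
\end{proof}

\section{Conclusions and Future Work}

We have examined two ways of strengthening the valid-cycle criterion for pairwise unstable inhibitory networks. Its conclusion cannot be upgraded from LoSE to oscillations, even if the threshold on the cycle gains is lowered by an arbitrary factor. Its box of inputs cannot be dilated without making the question NP-hard. What does hold is a guarantee that depends on the network size: for small positive inputs, a margin of $N+1$ makes almost every trajectory select a winner, and no margin below $(N-1)/4$ does so when $N\ge8$.

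Three questions remain open. The first is the asymptotic behavior of $\mu_N/N$, which we have only confined to $[1/4,1]$. The second is whether three nodes can oscillate stably with arbitrarily small cycle gains. The third is how the critical margin decreases when the ratio of the largest weight to the smallest is bounded.

\end{document}
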